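# Optimal and Stable Bidding Algorithms Against Competing Cheaters in Auctions of Many Objects

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kao, Qi, and Tan introduced a budget-constrained auction in which some bidders know the randomized bidding algorithms of others. They asked for equilibria under general information structures and budgets. This paper treats that question when each object carries a small fraction of the total value. Call a bidder *exposed* if someone knows his algorithm, and *secret* otherwise.

For equal budgets and at least two secret bidders, we give an algorithm by which every exposed bidder wins, asymptotically, twice as much as every secret bidder whenever the secret bidders respond optimally. No algorithms do better for the exposed bidders as a group. A single exposed bidder among $k\ge3$ thus obtains the fraction $2/(k+1)$ instead of $1/k$. If only secret bidders know the algorithms of others, this outcome is an approximate equilibrium for every pattern of knowledge. Both results extend to unequal budgets under explicit balance conditions.

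In the original setting, one adversary knows the algorithms of all the other bidders, who know only their own. We prove that for $k\ge3$ and any budgets, no choice of algorithms is then even approximately stable.

**Key words.** auction theory, bidding algorithms, information structures, commitment, Colonel Blotto game

## 1. Introduction

A software agent that bids for many objects from a fixed budget must randomize, since predictable bids are cheaply beaten. Its random choices can be kept private, but its code may be copied or inferred. It is natural to ask what the owner loses when this happens. With two bidders the auction is zero-sum, and an optimal algorithm loses nothing by being known. With more bidders, the answer depends on how the informed bidders compete with each other.

Kao, Qi, and Tan [8] studied $k$ bidders with equal budgets and $n$ equal objects. One bidder is an adversary who knows the algorithms of all the others. When $k$ divides $n$, they found an algorithm that secures $n/k$ objects for each disadvantaged bidder, provided that all of them adopt it. They left open what optimality should mean without that proviso. They also asked for exact or approximate equilibria under general information graphs and unequal budgets.

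Without informed bidders, this auction is the Colonel Blotto game [6, 15]. Boix-Adserà, Edelman, and Jayanti [3] constructed multiplayer equilibria for equal budgets. The distribution conjectured in [8] for general $n\ge k$ exists by a mixability theorem of Wang and Wang [18]. Myerson [13] and Liu et al. [10] studied the multiplayer game with budgets that bind only in expectation. Chen, Kao, and Lu [4] treated two bidders with unequal budgets who randomly permute fixed bids.

A known algorithm is a commitment to a mixed strategy in the sense of [5, 17]. Earlier work on commitment in Blotto games concerns announced deterministic allocations [14], two players with lottery payoffs [11], a regulator who biases a two-player contest [7], and transfers between players who face a common adversary on separate battlefields [9]. We know of no earlier equilibrium analysis of the information graphs of [8].

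Our model is as follows.

- There are $k$ bidders with budgets $B_i>0$, and $n$ objects with values $v_t>0$ that sum to 1. Put $\eta=\max_t v_t$. For equal objects, $\eta=1/n$.
- Bids are quoted per unit of value. A bid sequence of bidder $i$ is a vector $x\ge0$ with $\sum_t v_tx_t\le B_i$. The highest bid wins each object, and ties are broken uniformly.
- An *algorithm* is a distribution over bid sequences. Different bidders draw independently. The expected value won by $i$ is $W_i$.
- An arc from $i$ to $j$ in the information graph means that $i$ *watches* $j$: he knows $j$'s algorithm but not its random choices. A bidder is *exposed* if someone watches him, and *secret* otherwise. The graph is *two-level* if every arc leaves a secret bidder.
- The secret budgets sum to $M$ and the exposed budgets to $R$. We choose the unit of money so that
$$M+2R=1 .$$

An algorithm is an *$\varepsilon$-best response* if no other algorithm wins more than $\varepsilon$ extra.

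On a two-level graph, the exposed bidders choose their algorithms simultaneously, and then the secret bidders choose theirs. Fix a *plan*, that is, one algorithm for each exposed bidder. For any profile $\tau$ of exposed algorithms, obtain $\tau^i$ by resetting to the plan every bidder whom $i$ does not watch. A *response rule* of a secret bidder $i$ assigns to each $\tau$ an algorithm that depends only on $\tau^i$. A plan and response rules form an *$\varepsilon$-equilibrium* under two conditions.

- **(E1)** No exposed bidder gains more than $\varepsilon$ by changing his algorithm when the secret bidders apply their rules.
- **(E2)** Whenever $\tau^i=\tau$, the response of $i$ is an $\varepsilon$-best response to $\tau$ and to the other secret bidders' responses to $\tau$.

Thus a secret bidder reacts rationally to whatever he sees, and assumes that the bidders he cannot see keep to the plan. When every secret bidder watches every exposed bidder, this is approximate subgame perfection.

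We prove three results for fixed budgets and small $\eta$.

1. *Optimality* (Theorem 3.3). Suppose that there are at least two secret bidders and the two largest secret budgets are equal. Whenever the secret bidders respond optimally, a simple algorithm gives each exposed bidder about $2B_j$ and leaves each secret bidder about $B_i$. No algorithms give the exposed bidders asymptotically more in total.
2. *Stability* (Theorem 3.7). These shares arise in an approximate equilibrium on every two-level graph that satisfies two balance conditions. No secret bidder may hold more than half of the secret money. Each exposed bidder must have a watcher at least as rich as he is, or watchers who together are at least twice as rich.
3. *Instability* (Theorem 4.5). On a two-level graph with one secret bidder and $k\ge3$, there is no $\varepsilon$-equilibrium for small $\varepsilon$, whatever the budgets.

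For equal budgets and $k\ge3$, this decides existence on all two-level graphs. Arbitrarily accurate equilibria exist for large $n$ if and only if at least two bidders are secret. In our equilibrium with $\ell$ exposed bidders, each exposed bidder wins about $2n/(k+\ell)$ objects and each secret bidder about $n/(k+\ell)$. The third result shows that agreement among the disadvantaged bidders of [8] cannot be replaced by self-interest.

The factor 2 has a simple source. A uniform bid on $[0,1]$ costs $1/2$ and makes every rival pay 1 per unit of value won, as in [2, 6]. A secret bidder cannot hold objects alone in this way, since he would lower his bids if nobody opposed him. An exposed bidder cannot lower his bids unnoticed, so he can hold them alone.

Section 2 develops estimates for approximate best responses. Section 3 treats several secret bidders, and §4 treats one. Section 5 gives extensions and open problems.

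Throughout, the budgets and the graph are fixed. We argue along sequences of auctions with $\eta\to0$, pass to subsequences freely, and write $o(1)$ for quantities that tend to zero. We also write $\langle f\rangle=\sum_tv_tf_t$ and $|Z|=\sum_{t\in Z}v_t$.

## 2. Best Responses and Prices

Winnings depend only on the marginal distributions of the bids. A *relaxed algorithm* specifies a random bid $X_t$ for each object, and its *cost* is $\langle\mathbb EX\rangle$. Given the algorithms of the other bidders, let $P_{it}(x)$ be the probability that all their bids on $t$ are at most $x$. Define the concave function
$$V_i(b)=\sup\{\langle\mathbb EP_i(X)\rangle:\ \langle\mathbb EX\rangle\le b\}.$$

**Lemma 2.1.**

(a) *Bidder $i$ has a bid sequence that wins at least $V_i(B_i)-3\eta$.*

(b) *A relaxed algorithm of cost at most $B_i+o(1)$ can be replaced by an algorithm of $i$ so that all winnings change by $o(1)$, uniformly over the algorithms of the others.*

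(c) *Fix the algorithms of the bidders outside a set $N$. The members of $N$ have algorithms with positive bids that are simultaneously $\eta$-best responses.*

*Proof.* (a) Take a relaxed algorithm with finite supports that is within $\eta$ of the supremum. Optimizing its probabilities is a linear program with one budget constraint, so some optimum randomizes on at most one object. Bid zero on that object, and give up one more positive bid if there is one. Spread the unused money over all objects to win the ties.

(b) By bidding zero with probability $o(1)$, assume that the cost is at most $B_i$. Draw the bids independently. Replace those above $\eta^{-1/4}$ by zero, and replace each other bid by zero with probability $\eta^{1/8}$. The total now has mean at most $(1-\eta^{1/8})B_i$ and variance at most $\eta^{1/2}$. It exceeds $B_i$ with probability $o(1)$, and in that event we bid zero everywhere. The marginals change by $o(1)$ in total variation, averaged with the weights $v_t$.

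(c) Let $\delta=\min_iB_i/(n^2+n)$. Restrict the amounts $v_tx_t$ to positive multiples of $\delta$, and take a Nash equilibrium of this finite game. Consider any unrestricted deviation. If its total exceeds $B_i-n\delta$, replace its largest amount, which is at least $n\delta$, by zero. Then raise every amount to the next larger multiple of $\delta$. The result is allowed in the finite game and loses at most $\eta$. ∎

Let the *price* $\lambda_i\in[0,1/B_i]$ be a supergradient of $V_i$ at $B_i$. On object $t$, let $w_{it}$ be the probability that $i$ wins and $s_{it}$ his mean bid. Define his *rent* and *regret* by
$$a_{it}=\sup_{x\ge0}\,(P_{it}(x)-\lambda_ix)\in[0,1],\qquad \rho_{it}=a_{it}+\lambda_is_{it}-w_{it}\ge0 .$$
We have $\langle a_i\rangle=\sup_b(V_i(b)-\lambda_ib)=V_i(B_i)-\lambda_iB_i$. By Lemma 2.1(a), an $\varepsilon$-best response therefore satisfies
$$\langle\rho_i\rangle+\lambda_i(B_i-\langle s_i\rangle)\le\varepsilon+3\eta.\tag{1}$$

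Each object thus resembles an all-pay auction. In exact equilibria of such auctions at most one bidder earns a rent [1, 10]. The next lemma gives estimates of this kind that tolerate regret and arbitrary bids by third parties.

**Lemma 2.2.** *Fix an object and two bidders $1,2$ with $\lambda_2>0$. Let $\gamma=1-\lambda_1/\lambda_2$, and suppose that $\rho_1+\rho_2\le\theta^2$ with $0<\theta<1$.*

(a) $\min(a_1,a_2)\le3\theta$.

(b) *If $\gamma\ge0$, then $a_1\ge a_2+\gamma\lambda_2s_2-4\theta$. If $\gamma<0$, then $a_1\ge a_2+2\gamma-2\theta$.*

(c) *If $\gamma>0$, then $\gamma\lambda_2(s_1-s_2)\ge\gamma^2w_2^2/2-17\theta$.*

*Proof.* Rescale the bids so that $\lambda_2=1$. Let $F_i$ and $Q_i$ be the distribution and quantile functions of $i$'s bid $X_i$. Let $K$ be the distribution function of the highest third-party bid, so that $P_1=KF_2$ and $P_2=KF_1$. Let $p_i(x)\le P_i(x)$ be the true probability of winning with the bid $x$. The function
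$$r_i(u)=a_i+\lambda_iQ_i(u)-p_i(Q_i(u))$$
is nonnegative and has integral $\rho_i$. Hence every subinterval of $(0,1)$ of length $\theta$ contains a point with $r_i(u)\le\theta$. Call such a point *good* for $i$.

(a) Take good points $u_i<\theta$, and put $y_i=Q_i(u_i)$. By symmetry, let $y_1\le y_2$. A tie with bidder 2 is won with probability at most $1/2$, so
$$2p_1(y_1)-P_1(y_1)\le F_2(y_1-)\le\theta .$$
Also $P_1(y_1)-p_1(y_1)\le r_1(u_1)\le\theta$. Thus $p_1(y_1)\le2\theta$ and $a_1\le3\theta$.

(b) Take a good point $u>1-\theta$ for bidder 2, and put $z=Q_2(u)$. Since $Q_2\le1+r_2$,
$$z\le2,\qquad \mathbb E(X_2-z)_+\le2\theta.\tag{2}$$
Moreover $P_1(z)\ge K(z)-\theta\ge p_2(z)-\theta\ge a_2+z-2\theta$. Hence
$$a_1\ge a_2+\gamma z-2\theta.\tag{3}$$
Both claims follow from (2) and (3).

(c) Put $x_0=Q_1(\theta)$ and $d=(z-x_0)_+$. For $x\ge x_0$, take a good point of bidder 1 in $(F_1(x)-\theta,F_1(x))$, and let $y\le x$ be its quantile. By (3),
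$$K(y)F_2(y)\ge a_1+(1-\gamma)y-\theta\ge K(y)F_1(y)+\gamma(z-x)-3\theta .$$
If $\gamma(z-x)>3\theta$, this yields $F_2(x)-F_1(x)\ge\gamma(z-x)-4\theta$. For $x<x_0$ we have $F_2(x)-F_1(x)\ge-\theta$. Therefore
$$F_2(x)-F_1(x)\ge\gamma(z-x)\mathbf 1[x\ge x_0]-4\theta$$
on $[0,z]$, except on an interval of length at most $3\theta/\gamma$, where it fails by at most 1. Integrating and using (2) gives
$$\gamma(s_1-s_2)\ge\gamma^2d^2/2-13\theta .$$

It remains to bound $d$ from below. The bid $\max(X_1,z)$ is a highest bid whenever bidder 1 would have won, and whenever bidder 2 would have won with $X_2\le z$. Thus
$$w_1+w_2-\theta\le\mathbb EP_1(\max(X_1,z))\le w_1+\rho_1+\int_0^zF_1\le w_1+3\theta+d .$$
So $d^2\ge w_2^2-8\theta$, and (c) follows. ∎

For a set $Z$ of objects, which may vary along the sequence, let $w_i(Z)$ be the limit of $\sum_{t\in Z}v_tw_{it}$. Define $s_i(Z)$ and $a_i(Z)$ in the same way. In statements about these quantities, $|Z|$, $\lambda_i$, and $W_i$ also denote limits.

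**Lemma 2.3.** *Suppose that every member of a set $N$ plays an $o(1)$-best response, and let $i\in N$.*

(a) *$w_i(Z)=a_i(Z)+\lambda_is_i(Z)$. If $\lambda_i>0$, then $i$ spends $B_i$ in the limit.*

(b) *$w_j(Z)\le2a_i(Z)+2\lambda_is_j(Z)$ for every bidder $j\ne i$.*

(c) $(|Z|-a_i(Z))^2\le2\lambda_i|Z|\sum_{j\ne i}s_j(Z)$.

(d) *If $N$ has at least two members, their prices are positive. For distinct members with $\lambda_1\le\lambda_2$, we have $a_2(Z)=0$ and $a_1(Z)\ge(\lambda_2-\lambda_1)s_2(Z)$.*

(e) *For members with $\lambda_1<\lambda_2$, we have $s_1(Z)\ge s_2(Z)$, strictly if $s_2(Z)>0$.*

*Proof.* Part (a) follows from (1).

For (b), let $i$ bid an independent copy $X'$ of $j$'s bid $X$. Whenever $X$ is at least the remaining $k-2$ bids, one of $X,X'$ is a highest bid. By symmetry,
$$w_{jt}/2\le\mathbb EP_{it}(X')\le a_{it}+\lambda_is_{jt}.$$

For (c), the highest opposing bid has mean $\int(1-P_{it})\ge\int(1-a_{it}-\lambda_ix)_+\,dx$. Hence $(1-a_{it})^2\le2\lambda_i\sum_{j\ne i}s_{jt}$. Now apply the Cauchy–Schwarz inequality.

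If $\lambda_i=0$, then (a) and (c) give $W_i=1$. Any other member then wins nothing, so his price is zero by (a), and he too wins 1. This contradiction proves positivity.

For the rest, average Lemma 2.2 with $\theta_t=\max(\eta,\sqrt{\rho_{1t}+\rho_{2t}})$. By (1), $\langle\theta\rangle\to0$. The objects with $\theta_t\ge1$ contribute $o(1)$ to every sum, because $\lambda_is_{it}\le1+\rho_{it}$. Parts (a) and (b) of that lemma give (d). Its part (c) gives $\gamma\lambda_2(s_1(Z)-s_2(Z))\ge\gamma^2w_2(Z)^2/2$. Since $w_2(Z)=\lambda_2s_2(Z)$, this proves (e). ∎

**Lemma 2.4.** *Suppose in addition that $N$ has at least two members and its two largest budgets are equal. Then all members have the same price and zero rent.*

*Proof.* Let member 1 have the lowest price. Some other member $h$ has $B_h\ge B_1$. Both spend their budgets, so Lemma 2.3(e) forces $\lambda_h=\lambda_1$. By Lemma 2.3(d), all rents then vanish, including that of member 1. The same part gives $(\lambda_i-\lambda_1)B_i\le0$ for every other member $i$. ∎

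## 3. The Case of Several Secret Bidders

### 3.1. An Optimal Bidding Algorithm

We begin with an upper bound on the winnings of the exposed bidders.

**Lemma 3.1.** *Suppose that there are at least two secret bidders, the two largest secret budgets are equal, and all secret bidders play $o(1)$-best responses. Then for some $\lambda\ge1$, each secret bidder wins $\lambda B_i$ and each exposed bidder wins at most $2\lambda B_j$ in the limit.*

*Proof.* Take the common price $\lambda$ from Lemma 2.4, and apply Lemma 2.3(a),(b). Summing the winnings gives $1\le\lambda(M+2R)=\lambda$. ∎

The matching algorithm needs only a weaker condition.

- **(B1)** Every secret bidder has $B_i\le M/2$.

Lay the objects side by side on $[0,1)$, with length $v_t$ for object $t$. Divide $[M,1)$ into disjoint intervals of lengths $2B_j$, one for each exposed bidder. Bend $[0,M)$ into a circle, and lay intervals of lengths $2B_i$ for the secret bidders end to end, going around twice. This is McNaughton's wrap-around rule [12]. By (B1), each point of the circle belongs to exactly two different bidders.

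*The interval algorithm.* A bidder draws $U$ uniformly from $[0,1]$. He bids $U$ on the objects contained in the first half of his interval, $1-U$ on those contained in the second half, and zero elsewhere.

The pairing of $U$ with $1-U$, also used in [8], keeps his total within budget. Call an object *cut* if its interior contains $M$ or an endpoint or midpoint of an interval. Cut objects have total value at most $(3k+1)\eta$.

Say that a bidder *guards* an object if his bid on it is uniform on $[0,1]$. Every other bidder $i$ then has
$$P_{it}(x)\le x,\qquad w_{it}\le s_{it}.\tag{4}$$
By Lemma 2.3(a), an $o(1)$-best response with price above 1 therefore spends and wins nothing in the limit on cut objects or on objects guarded by others.

**Lemma 3.2.** *Under (B1), let all bidders use the interval algorithm. Then each exposed bidder wins $2B_j+O(k\eta)$. Each secret bidder wins $B_i+O(k\eta)$ and plays an $O(k\eta)$-best response.*

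*Proof.* Apart from cut objects, an exposed bidder wins all of his interval, and a secret bidder wins each object of his with probability $1/2$. Every uncut object is guarded by someone other than a given secret bidder $i$. Hence $V_i(B_i)\le B_i+O(k\eta)$ by (4). ∎

The next theorem does not require the secret bidders to follow this algorithm. It holds for any graph.

**Theorem 3.3.** *Suppose that there are at least two secret bidders and the two largest secret budgets are equal. For every $\delta>0$ there is $\varepsilon>0$ such that the following hold whenever $\eta\le\varepsilon$ and all secret bidders play $\varepsilon$-best responses.*

(a) *Whatever the exposed algorithms are, each secret bidder wins at least $B_i-\delta$, and the exposed bidders together win at most $2R+\delta$.*

(b) *If the exposed bidders use the interval algorithm, each of them wins within $\delta$ of $2B_j$, and each secret bidder wins within $\delta$ of $B_i$.*

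*Proof.* It suffices to prove the claims in the limit along sequences with $\varepsilon\to0$. Part (a) follows from Lemma 3.1.

For (b), suppose that $\lambda>1$. The secret bidders then win nothing on the exposed intervals, so the total winnings are at least $\lambda M+2R>1$. Hence $\lambda=1$. The exposed bidders win $2R$ together and at most $2B_j$ each, so each wins exactly $2B_j$. ∎

With no exposed bidders and equal budgets, part (a) shows that every approximate equilibrium gives each bidder about $1/k$. The advantage in the following corollary is therefore due to exposure.

**Corollary 3.4.** *Let $k\ge3$. Suppose that one bidder $j$ is exposed, all the others watch him, and the two largest secret budgets are equal. Then $\varepsilon$-equilibria exist for $\varepsilon\ge\eta$. In all of them, $W_j\to2B_j$ as $\varepsilon,\eta\to0$. For equal budgets the limit is $2/(k+1)$.*

*Proof.* For existence, define the responses by Lemma 2.1(c), and let $j$ choose a nearly best algorithm given these responses. In any $\varepsilon$-equilibrium, Theorem 3.3(a) bounds $W_j$ from above. Since $j$ may switch to the interval algorithm, Theorem 3.3(b) bounds it from below. ∎

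### 3.2. Stability of the Algorithm

An exposed bidder might weaken his bids and spend the savings on other intervals. Only his watchers can react. Fix an exposed bidder $j$, let $N$ be the set of his watchers, and put
$$A_1=\max\Big\{\max_{i\in N}B_i,\ \tfrac12\sum_{i\in N}B_i\Big\},\qquad A_2=\sum_{i\in N}B_i-A_1 .$$
Thus $0\le A_2\le A_1$. Our second balance condition is the following.

- **(B2)** Every exposed bidder $j$ has $B_j\le A_1$, where $A_1$ is computed from his watchers.

Let $j$ use an arbitrary algorithm, while the bidders outside $N\cup\{j\}$ use the interval algorithm. In the *team auction*, we replace $N$ by two bidders, called teams 1 and 2, with budgets $A_1$ and $A_2$. They play as in Lemma 2.1(c). If $N$ has one member, team 2 is absent and the team auction is the original one.

If both teams are present, Lemma 2.3(e) gives $\lambda_1\le\lambda_2$, so team 2 has zero rent. If $A_1=A_2$, Lemma 2.4 shows that the prices agree and both rents vanish.

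**Lemma 3.5.** *In the original auction, the members of $N$ have simultaneous $o(1)$-best responses under which $j$ wins the same as in the team auction, up to $o(1)$.*

*Proof.* Assume that $N$ has at least two members. On each object we appoint two different members to bid with the marginals of the two teams. The other members bid zero.

If $A_1>A_2$, the richest member always represents team 1, and each other member $i$ represents team 2 with probability $B_i/A_2$. If $A_1=A_2$, divide $[0,2)$ into half-open intervals of lengths $B_i/A_1\le1$. Draw $\omega$ uniformly from $[0,1)$, and appoint the owners of $\omega$ and $\omega+1$. In both cases, $i$ represents team $h$ with a probability $q_{ih}$ such that $q_{i1}A_1+q_{i2}A_2=B_i$.

Make the appointments independently over the objects, and replace team bids above $\eta^{-1/4}$ by zero. The replacement changes all winnings by $o(1)$. By Chebyshev's inequality, some fixed choice of appointments gives every member cost $B_i+o(1)$ and winnings $q_{i1}W_1+q_{i2}W_2+o(1)$. Lemma 2.1(b) converts these relaxed algorithms into algorithms. Up to $o(1)$, bidder $j$ faces the same bids as in the team auction.

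If $A_1>A_2$, the richest member is in the position of team 1, so he plays an $o(1)$-best response. Every other member, and every member if $A_1=A_2$, wins $\lambda_2B_i+o(1)$. On each object he faces at least the competition faced by a team of limiting price $\lambda_2$ and zero limiting rent. Hence no deviation wins more than $\lambda_2B_i+o(1)$. ∎

**Lemma 3.6.** *Under (B1) and (B2), bidder $j$ wins at most $2B_j+o(1)$ in the team auction.*

*Proof.* Let $T$ be the set of uncut objects not guarded by a bidder outside $N\cup\{j\}$. Each lies in the interval of $j$ or in two intervals of $N$. The doubly covered part has value at most $\sum_{i\in N}B_i$. It is also covered by the intervals of the members other than the richest. These two bounds give
$$z:=|T|\le2B_j+2A_2 .$$

Write $w=w_j(T)$ and $c=s_j(T)$. By (4), $W_j\le w+B_j-c$. It suffices to prove $w-c\le B_j$.

*Case 1: team 2 is present and $\lambda_2\le1$.* Lemma 2.3(b) gives $w\le2c$, so $w-c\le c\le B_j$.

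In the remaining cases, team 2 is absent or has price above 1, and so $s_2(T)=A_2$. Put $\lambda=\lambda_1$ and $y=z-a_1(T)$. Parts (a) and (c) of Lemma 2.3 give
$$w\le y-\lambda s_1(T)-\lambda_2A_2,\qquad y^2\le2\lambda z(c+A_2),$$
where terms containing $A_2$ are zero if team 2 is absent. If $\lambda=0$, then $w=0$. Otherwise
$$w-c\le y-\frac{y^2}{2\lambda z}-\lambda s_1(T)-(\lambda_2-1)A_2.\tag{5}$$

*Case 2: $\lambda\le1$.* The first two terms of (5) total at most $\lambda z/2\le\lambda(B_j+A_2)$. By Lemma 2.3(e), $s_1(T)\ge A_2$. Hence $w-c\le\lambda B_j\le B_j$.

*Case 3: $\lambda>1$.* Now $s_1(T)=A_1$. As $y\le z$, the first two terms of (5) total at most $z(1-1/(2\lambda))$. Using $\lambda_2\ge\lambda$ and $B_j\le A_1$, we obtain
$$w-c-B_j\le A_1\Big(1-\lambda-\frac1\lambda\Big)+A_2\Big(3-\lambda-\frac1\lambda\Big)\le A_2-A_1\le0 .\qquad∎$$

**Theorem 3.7.** *Consider a two-level graph and budgets that satisfy (B1) and (B2). For every $\varepsilon>0$ and all sufficiently small $\eta$, there is an $\varepsilon$-equilibrium in which all bidders use the interval algorithm. Each exposed bidder wins $2B_j+O(k\eta)$, and each secret bidder wins $B_i+O(k\eta)$. For equal budgets, the hypotheses hold on every two-level graph with at least two secret bidders.*

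*Proof.* Take the interval algorithm as the plan. We define the responses to $\tau$ by induction on the number of bidders who depart from the plan. A secret bidder with $\tau^i\ne\tau$ must respond as he does to $\tau^i$, which has fewer departures. It remains to assign responses to the bidders with $\tau^i=\tau$.

With no departure, they use the interval algorithm. With one departure, they are exactly the watchers of the departing bidder $j$. We give them simultaneous $\varepsilon$-best responses that hold $j$ to $2B_j+\varepsilon/2$. For small $\eta$ these exist for every algorithm of $j$, since a sequence of counterexamples would contradict Lemmas 3.5 and 3.6. With more departures, they play as in Lemma 2.1(c).

Together with Lemma 3.2, this gives (E1) and (E2). ∎

## 4. The Case of One Secret Bidder

Now bidder 0, the adversary, watches bidders $1,\dots,\ell$ with $\ell\ge2$, and there are no other arcs. Suppose that there is a sequence of $\varepsilon$-equilibria with $\varepsilon,\eta\to0$. We show that each exposed bidder can steer the adversary's response. This yields optimality conditions on single objects that cannot hold for all exposed bidders at once.

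### 4.1. Steering the Adversary

Let $u_j=\lim W_j$ for $j\ge1$. The budgets total at most 1. By Markov's inequality, bidding 2 with probability $B_j/2$ on each object wins at least $B_j/4$ against any algorithms. Hence $u_j>0$ by Lemma 2.1(b) and (E1).

Along a subsequence, the functions $V_0$ converge on $(0,\infty)$ to a concave function $V$. It satisfies $V(B_0)=1-\sum_ju_j<1$ and $V(b)\ge1-1/b$. Let $\lambda_e$ be its right derivative at $B_0+e$. Then $\lambda:=\lambda_0$ is positive, and $\lambda_e\uparrow\lambda$ as $e\downarrow0$.

On a given object, let $F_j$ be the distribution function of $j$'s planned bid. Taking products over exposed bidders, put
$$H=\prod_iF_i,\qquad G_j=\prod_{i\ne j}F_i .$$
An *option* for $j$ is a pair $(F,x)$, where $F$ is a distribution for his own bid and $x\ge0$ is a *target* for the adversary's bid. Its *cost* is the mean of $F$. Its *gain*, and its *defect* at a price $\mu>0$, are
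$$g=\int_{(x,\infty)}G_j\,dF,\qquad \rho=\max_{y\ge0}\big(G_j(y)F(y)-\mu y\big)-\big(G_j(x)F(x)-\mu x\big).$$
Every option satisfies $\mu x\le1+\rho$. To *withdraw* is to bid zero and choose a target of defect zero.

Say that $j$ *attains* $(g,c,x)$ at price $\mu$ if, in each auction of the sequence, he can choose a random option for each object with these averages: gain at least $g-o(1)$, cost at most $c+o(1)$, target at least $x-o(1)$, and defect $o(1)$. The triples attained at one price form a convex set. Withdrawal attains $(0,0,0)$.

Let $e\ge0$ be small. Let $Y$ be a relaxed algorithm of the adversary with cost at most $B_0+e$ and $\langle\mathbb EH(Y)\rangle\to V(B_0+e)$. We have
$$\big\langle\max_y(H(y)-\lambda_ey)\big\rangle=\sup_b\,(V_0(b)-\lambda_eb)\to V(B_0+e)-\lambda_e(B_0+e).$$
As in (1), it follows that the options $(F_j,Y)$ satisfy
$$\text{average defect at price }\lambda_e\to0,\qquad\text{average target}\to B_0+e.\tag{6}$$

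Draw an object $t$ with probability $v_t$, and draw the adversary's equilibrium bid $x$ on it. Call $(F_1,\dots,F_\ell,x)$ a *configuration*. The budgets bound the expected means, so the laws of the configurations are tight. By Skorokhod's representation theorem, along a subsequence we may assume that they converge almost surely to a random *limit configuration*, using the Lévy metric for distributions. By (6) with $e=0$, we may also assume that the defect of $(F_j,x)$ at price $\lambda$ tends to zero almost surely.

The next lemma adapts the idea that a leader can select a response by perturbing his commitment [17].

**Lemma 4.1.** *If $j$ attains $(g,c,x)$ at some price $\mu>0$, with $c<B_j$ and $x\ge B_0$, then $g\le u_j$.*

*Proof.* By the Shapley–Folkman lemma in $\mathbb R^4$, the four averages can be preserved with options that are deterministic on all but four objects. Withdraw on those four. Since gains are at most 1 and $\mu x\le1+\rho$, the same triple is still attained.

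Put $L=2/\mu$, and fix $\delta\in(0,1)$ with $c+\delta(1+L)<B_j$. On an object with option $(F,x_t)$, raise every bid above $x_t$ by $\delta$, and with probability $\delta$ raise it by a further $L$. Let $j$ deviate to this relaxed algorithm, using Lemma 2.1(b).

Let $P$ be the new distribution function of the highest exposed bid. Put $D(y)=\int_{(x_t,y]}G_j\,dF$ for $y>x_t$, and $D(y)=0$ otherwise. Then
$$P(y)-\mu y\le P(x_t)-\mu x_t+\rho_t-\delta D(y).\tag{7}$$
For $y<L$, this follows from $P(y)\le G_j(y)F(y)-\delta D(y)$ and $P(x_t)=G_j(x_t)F(x_t)$. For $y\ge L$, the left side is at most $-1$ and the right side is at least $-\delta$.

Let $Y$ be the adversary's response. Lower each of his bids above $x_t$ to $x_t$, and raise each bid below $x_t$ to $x_t$ with a common probability. Since the average target is at least $B_0-o(1)$, this probability can be chosen so that his cost does not rise and falls by only $o(1)$.

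By (7), the change raises $\langle\mathbb EP(Y)\rangle$ by at least $\delta\langle\mathbb ED(Y)\rangle-o(1)$. Lemma 2.1(a) and (E2) therefore force $\langle\mathbb ED(Y)\rangle\to0$. Bidder $j$ wins at least $g-\langle\mathbb ED(Y)\rangle-o(1)$, so (E1) gives $g\le u_j$. ∎

**Lemma 4.2.** *Along a subsequence, there are $\nu_j>0$ and $\kappa_j\ge0$ with $\sum_j\kappa_j\le\lambda$ such that every triple attained by $j$ at price $\lambda$ satisfies*
$$g-\nu_jc+\kappa_jx\le u_j-\nu_jB_j+\kappa_jB_0.\tag{8}$$

*Proof.* For each $e$ in a sequence decreasing to zero, choose $Y$ as in (6). After a diagonal extraction, write the limiting gain of $(F_j,Y)$ as $u_j-e\,p_j(e)$. Mixing these options with a small probability of withdrawal and applying Lemma 4.1 shows that $p_j(e)\ge0$. The gains total at least
$$1-V(B_0+e)\ge\sum_ju_j-\lambda e .$$
So we may assume that $p_j(e)\to p_j\ge0$, with $\sum_jp_j\le\lambda$.

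Suppose that $j$ attains $(g,c,x)$ at price $\lambda$, that $c<B_j$, and that $x+d>B_0$ for some $d>0$. We claim that
$$g-p_jd\le u_j.\tag{9}$$
In each option, replace the bid by $2/\lambda_e$ with probability $1-\lambda_e/\lambda$. The new defect at price $\lambda_e$ is at most the old defect at price $\lambda$. The new gain is at least $\lambda_e/\lambda$ times the old, and the added cost vanishes as $e\to0$.

Use these options with probability $e/(e+d)$, and use $(F_j,Y)$ otherwise. The limiting average target exceeds $B_0$, and for small $e$ the cost is below $B_j$. Lemma 4.1 gives $(\lambda_e/\lambda)g-p_j(e)d\le u_j$. This proves (9).

Add the ray with direction $(-p_j,0,1)$ to the set of triples attained at price $\lambda$. The resulting convex set has points with $c<B_j$ and $x>B_0$. By (9), all such points have $g\le u_j$. The Lagrange multiplier theorem gives $\nu_j,\kappa_j\ge0$ for which (8) holds on this set. The ray forces $\kappa_j\le p_j$.

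Finally, a sure bid $L\ge1/\lambda$ with target 0 attains $(1-1/L,L,0)$. If $\nu_j=0$, then (8) gives $1\le u_j+\lambda B_0\le u_j+V(B_0)$. This is impossible, because another exposed bidder has positive winnings. ∎

### 4.2. Reduction to a Single Object

From now on, defects are taken at price $\lambda$. For an option of $j$, put $\Phi_j=g-\nu_jc+\kappa_jx$. Call the option *optimal* if it has defect zero and maximizes $\Phi_j$ among such options.

Call a configuration *stable* if $(F_j,x)$ is optimal for every $j$ and the gains of these options sum to $1-H(x)$. The last condition says that ties for the highest bid above $x$ have probability zero.

**Lemma 4.3.** *The limit configuration is almost surely stable. Its target has mean $B_0$, and the gain of $(F_j,x)$ has mean $u_j$.*

*Proof.* Mark the terms of the sequence by a superscript $r$. The defects vanish, so every continuity point $y$ of $H$ satisfies
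$$H(y)-\lambda y\le\liminf_r\,(H^r(x^r)-\lambda x^r).$$
Also $\limsup_rH^r(x^r)\le H(x)$. Hence $(F_j,x)$ has defect zero, and letting $y\downarrow x$ shows that $H^r(x^r)\to H(x)$.

Let $g_j$ and $c_j$ be the gain and cost of $(F_j,x)$. For $\delta>0$ and large $r$, the gain $g_j^r$ is at most
$$\Pr\{j\text{ has a highest exposed bid, and it is at least }x+\delta\}+H^r(x+\delta)-H^r(x^r).$$
The event is closed, so letting $r\to\infty$ and then $\delta\to0$ gives $\limsup_rg^r_j\le g_j$. By Lemma 2.1(a), the adversary loses only $o(1)$ through ties. It follows that $\mathbb Eg_j\ge u_j$.

Fatou's lemma gives $\mathbb Ec_j\le B_j$. The bound $\lambda x\le1+\rho$ makes the targets uniformly integrable, so $\mathbb Ex=B_0$. Thus $\mathbb E\Phi_j(F_j,x)$ is at least the right side of (8).

Conversely, choose measurably an option of defect zero, with integrable cost, for each limit configuration. In the $r$th auction, shift its bids and target upward by the Lévy distance $\delta^r$ between $G_j^r$ and $G_j$. The gain falls by at most $\delta^r$, the cost rises by $\delta^r$, and the defect is at most $2(1+\lambda)\delta^r$. So the expected triple is attained and satisfies (8).

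If $(F_j,x)$ failed to be optimal with positive probability, a measurable selection of better options would now violate (8). Applying (8) to $(F_j,x)$ itself gives $\mathbb Eg_j=u_j$. Finally, $\sum_jg_j\ge1-H(x)$ always holds, and both sides have mean $\sum_ju_j$. They are therefore almost surely equal. ∎

In a stable configuration, put $a=\max_y(H(y)-\lambda y)$. Call $a+\lambda y-H(y)$ the *slack* at $y$, and call $y$ *tight* if its slack is zero. The slack is lower semicontinuous and tends to infinity. So there is a largest tight point $\bar x$, and the slack is bounded away from zero on $[z,\infty)$ for each $z>\bar x$.

**Lemma 4.4.** *We have $\sum_j\kappa_j=\lambda$. In every stable configuration, all points $y\in[0,\bar x]$ are tight, the options $(F_j,y)$ at these points are optimal, and $G_j\,dF_j=\kappa_j\,dy$ on $(0,\bar x]$.*

*Proof.* Let $z$ be a tight point such that $(F_j,z)$ is optimal for every $j$. Suppose that some $y_0<z$ is not tight, and let $z'$ be the first tight point after $y_0$. Choose $y_1\in(y_0,z']$ with $H(y_1)>H(y_0)$, taking $y_1<z'$ if possible. The slack is at least some $\beta>0$ on $[y_0,y_1)$. This follows from semicontinuity if $y_1<z'$, and otherwise from the fact that $H$ is constant there.

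Some $j$ has $F_j(y_1)>F_j(y_0)$. Replace $F_j$ on $[y_0,y_1)$ by $\min(F_j+\beta,F_j(y_1))$. This lowers the cost of $(F_j,z)$ without changing its gain or defect, contrary to $\nu_j>0$.

Thus $H(y)=a+\lambda y$ on $[0,z]$, and every $F_j$ is continuous there. Comparing the targets $y<z$ and $z$ gives
$$\int_{(y,z]}G_j\,dF_j\le\kappa_j(z-y).$$
The left sides sum to $\lambda(z-y)$. If $z>0$, it follows that $\sum_j\kappa_j=\lambda$ and that all these inequalities are equalities. By Lemma 4.3, some stable configuration has $x>0$. Taking $z=x$ there proves the first claim.

Now take any stable configuration. Moving the target from $x$ to $\bar x$ lowers the total gain by $H(\bar x)-H(x)=\lambda(\bar x-x)$, so it preserves $\sum_j\Phi_j$. No $\Phi_j$ can increase, and hence every $(F_j,\bar x)$ is optimal. The argument above with $z=\bar x$ gives the remaining claims. ∎

**Theorem 4.5.** *Let $k\ge3$. Suppose that one bidder watches all the others and there are no further arcs. For any budgets there is $\varepsilon_0>0$ such that no auction with $\eta\le\varepsilon_0$ has an $\varepsilon_0$-equilibrium.*

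*Proof.* Otherwise Lemmas 4.1–4.4 apply. Take a stable configuration with $\bar x>0$. Since $\sum_j\kappa_j=\lambda$ and $\ell\ge2$, some $j$ has $\kappa_j<\lambda$. Write $F,G,\nu,\kappa$ for $F_j,G_j,\nu_j,\kappa_j$. By Lemma 4.4, on $(0,\bar x]$ we have
$$F(y)=C(a+\lambda y)^{\kappa/\lambda},\qquad G(y)=C^{-1}(a+\lambda y)^{1-\kappa/\lambda}$$
for some $C>0$. There are three cases.

*Case 1: $\kappa>0$ and $a=0$.* In the optimal option $(F,0)$, raise all bids below $\delta$ to $\delta$. The defect stays zero. The gain rises by $(\lambda-\kappa)\delta$, and the cost by at most $\delta F(\delta)=o(\delta)$ as $\delta\to0$. This contradicts optimality.

*Case 2: $\kappa>0$ and $a>0$.* Put $I=\int_0^{\bar x}dy/G(y)$.

First replace $F$ on $[0,\bar x]$ by $\min(F+\delta/G,F(\bar x))$. For small $\delta$ this function is nondecreasing. It reaches $F(\bar x)$ at a point $\bar x-\delta/\kappa+o(\delta)$, which is a target of defect zero. Compared with $(F,\bar x)$, the gain is unchanged and the cost falls by $\delta I+o(\delta)$. Optimality gives
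$$\nu I\le1 .$$

Next fix $z>\bar x$, and replace the original $F$ on $[0,z)$ by $F-\delta/G$. For small $\delta$ this is a distribution function, and the target 0 has defect zero. Compared with $(F,0)$, the cost rises by $\delta\int_0^zdy/G$. The gain rises by $\delta\ln(G(\bar x)/G(0))$ on $(0,\bar x]$ and by at least $\delta$ at $z$, and it falls nowhere. Letting $z\downarrow\bar x$, optimality gives
$$\nu I\ge1+\ln\frac{G(\bar x)}{G(0)}>1 .$$
The two bounds contradict each other.

*Case 3: $\kappa=0$.* Now $F(0)=C>0$. Move a small mass from 0 to a point $z>\bar x$. The target 0 keeps defect zero, so optimality gives $G(z)\le\nu z$. Letting $z\downarrow\bar x$ and using $G(\bar x)\ge H(\bar x)\ge\lambda\bar x$, we obtain $\nu\ge\lambda$.

Since $u_j>0$, Lemma 4.3 also provides a stable configuration in which $j$ has positive gain. Use the same notation for it. By Lemma 4.4, that gain comes from bids above $\bar x$.

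For any $z>\bar x$, a sufficiently small mass of bids above $z$ can be moved down to $z$ while the target $\bar x$ keeps defect zero. Hence $G(y)-\nu y\ge G(z)-\nu z$ for $F$-almost every $y>z$. Letting $z\downarrow\bar x$ gives
$$G(y)\ge G(\bar x)+\lambda(y-\bar x)\ge a+\lambda y$$
for $F$-almost every $y>\bar x$. So the support of $F$ has a finite largest point $y^*>\bar x$, and $H(y^*)=G(y^*)\ge a+\lambda y^*$. Then $y^*$ is tight, contrary to the definition of $\bar x$. ∎

In particular, for $k\ge3$ and large $n$, some disadvantaged bidder can gain a fixed fraction of the objects by abandoning the common algorithm of [8]. This is consistent with the guarantee in [8], which assumes that all of them use it.

## 5. Extensions and Open Problems

When every secret bidder watches every exposed bidder and (B1) holds, condition (B2) reads $B_j\le M/2$. The constant cannot be improved.

**Lemma 5.1.** *Suppose that every secret bidder watches every exposed bidder, there are at least two bidders of each kind, and the two largest secret budgets are equal. If some exposed bidder has $B_j>M/2$, then for small $\varepsilon$ and $\eta$ the interval algorithm is not the plan of an $\varepsilon$-equilibrium.*

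*Proof.* Take $b$ slightly below $B_j$, and put $r=(M+2B_j)/(M+2b)>1$. The objects outside the other exposed intervals have value $M+2B_j$. Let $j$ bid uniformly on $[0,1/r]$ on a part of them of value $2rb$. This costs $b$ and leaves value $rM$ free of exposed bids. Let him also bid 1 on objects of value $B_j-b$ in another exposed interval. Implement this by Lemma 2.1(b).

The secret bidders have a common price $\lambda$ and zero rent. By Lemma 2.3(b), they win all the free objects, so $\lambda\ge r$. Elsewhere they win at most $r$ per unit spent. If $\lambda>r$, they would win only the free objects, giving $\lambda M=rM$. Hence $\lambda=r$, and they win nothing else.

Bidder $j$ therefore wins $2rb+B_j-b$. At $b=B_j$ this equals $2B_j$ and has derivative $2M/(M+2B_j)-1<0$. ∎

Theorem 3.7 also applies to arbitrary directed graphs, including those with cycles, under one interpretation of arcs between exposed bidders. Let the exposed bidders simultaneously submit programs that may read the programs they watch, as in Tennenholtz [16]. The interval algorithm reads nothing, so a single deviating program amounts to a fixed algorithm. The proof is then unchanged, provided that only secret watchers are counted in (B2).

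Several problems remain open. With two or more exposed bidders, Theorem 3.7 does not say that all equilibria give the same shares. We have not treated exposed bidders who commit one after another and must each respond rationally. Theorem 4.5 leaves room for equilibria in lotteries over algorithms whose outcomes the adversary sees, and it would be interesting to know whether he wins more than $1/k$ in them. Finally, our results do not decide existence when there are several secret bidders and one of them holds most of the secret money.
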